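# The Cost of a Common q-Space Design for Low-Rank Diffusion Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Historical diffusion MRI data can be summarized by a rank-$K$ Gaussian prior at each voxel, expressed in $J$ spherical harmonics. One voxel can then be estimated from $O(K)$ well-chosen directions, but a scan must use the same q-space samples for all voxels. This paper determines the worst-case cost of that constraint. We assume a known axially symmetric Gaussian fiber response, fix $s$ shells, and measure the error on the lowest shell. For polynomially many voxels, the number of samples needed is $K^{1-1/s}J^{1/s}$, up to logarithmic factors. A random design that ignores the priors attains this rate. Below it, there are populations for which every design leaves half of the prior variance unexplained, even with polynomially small noise. With no prior and no band limit, we also show that $r^{1+1/s}$ random samples, up to logarithmic factors, let nonnegative least squares recover every distribution of $r$ fibers from noiseless data. No angular separation is required, and the signal estimate is stable under noise. The results are scaling laws, and their constants are not calibrated for clinical protocols.

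## I. Introduction

Diffusion MRI (dMRI) probes white matter by measuring a signal at selected points of q-space. In high angular resolution diffusion imaging, these points lie on one or more spheres, called shells. Spherical deconvolution converts the signal into a fiber orientation distribution function (fODF) [1], from which tractography builds the structural connectome. Each q-space point costs a full image volume, so scanning time is governed by the number of points.

Consagra, Venkataraman and Zhang [2] proposed to reduce this number with historical data. They estimate a low-rank Gaussian prior at every voxel and select directions greedily on one shell. Their approximation bound concerns a single voxel. An actual scan needs one design for all voxels, and they study its loss against per-voxel designs experimentally. They leave multiple shells for future work. This raises the question: **how many q-space samples are needed when voxels with different priors must share them, and how does the answer depend on the number of shells?**

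For a single rank-$K$ prior, $O(K)$ directions suffice by a theorem of Bartel, Schäfer and Ullrich [3], and risk guarantees for greedy selection have been obtained by Mussmann [4]. Sampling many subspaces with one point set is the subject of universal discretization [5], [6]. Its near-linear bounds assume bounded dictionaries or Nikol'skii inequalities, which prevent functions from concentrating on small sets. Avron et al. [7] give a prior-independent design for stationary processes on an interval. A learned diffusion prior need not have any of these properties. Existing multi-shell schemes spread the points by geometric criteria [8], [9] or match their number to the band limit of each shell [10]. We know of no earlier bound in which the number of shells changes the exponent of the sampling cost.

Without a prior, one can use nonnegativity of the fODF. The separation-free guarantees for convex recovery that we know on the sphere [11] and in the plane [12] use on the order of $r^2$ measurements for $r$ sources.

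Our contributions, all for a known Gaussian fiber response, are the following.

1. A random design on $s$ shells with about $K^{1-1/s}J^{1/s}$ points serves polynomially many arbitrary rank-$K$ priors at once. In every voxel, it is within a factor 16 in efficiency of ideal uniform sampling of the lowest shell (Theorem 1).
2. For any prescribed $s$ shells, this count is optimal in the worst case up to logarithms, even among designs chosen with full knowledge of the priors (Theorem 2).
3. The same sampling rule with about $r^{1+1/s}$ points recovers all $r$-fiber fODFs without a prior (Theorem 3).

Section II gives the model and the theorems. Section III discusses their scope. Complete proofs are in the Supplemental Material.

## II. Methods

### A. Statistical Model

All functions and fODFs on $\mathbb S^2$ are real and antipodally symmetric. The surface measure has total mass one, and $\|\cdot\|$ is the $\mathbb L^2$ norm. Let $\mathcal H_n$ be the span of the even spherical harmonics of degree at most $n$. For an even band limit $L$, put $J=\dim\mathcal H_L=(L+1)(L+2)/2$.

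An fODF $f$ produces at b-value $b$ the signal
$$
(R_b*f)(p)=\int_{\mathbb S^2}\exp\{-b[D_\perp+(D_\parallel-D_\perp)(p^\top u)^2]\}\,df(u),
$$
where $0\le D_\perp<D_\parallel$ are known. We prescribe shells $0<b_1<\dots<b_s$ and a number $\varepsilon\in(0,1]$ with
$$
b_{i+1}/b_i\ge e^{2\varepsilon}\qquad(1\le i<s).
$$
The target of estimation is the signal $X=R_{b_1}*f$ on the lowest shell. Convolution with $R_b$ multiplies harmonics of even degree $l$ by a nonzero number $\lambda_l(b)$. The signal on shell $i$ is therefore $T_iX$, where $T_i$ multiplies degree $l$ by $\lambda_l(b_i)/\lambda_l(b_1)$.

A design is a list $\boldsymbol P=((i_m,p_m))_{m=1}^M$ of shells and directions. At voxels $v=1,\dots,V$ we observe
$$
S_{vm}=(T_{i_m}X_v)(p_m)+e_{vm},\qquad X_v=\mu_v+\sum_{k=1}^K\xi_{vk}\psi_{vk}.
$$
The variables $e_{vm}\sim\mathcal N(0,\sigma^2)$ and $\xi_{vk}\sim\mathcal N(0,\rho_{vk})$ are independent. The mean $\mu_v\in\mathcal H_L$, the eigenvalues $\rho_{vk}>0$ and the orthonormal eigenfunctions $\psi_{vk}\in\mathcal H_L$ are known and otherwise arbitrary. Write $E_v=\operatorname{span}\{\psi_{v1},\dots,\psi_{vK}\}$. For $s=1$, each voxel follows the reduced rank model of [2].

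### B. Sparse Sample Signal Estimation

The conditional mean minimizes the expected integrated squared error. Its risk is
$$
\mathcal R_v(\boldsymbol P)=\operatorname{trace}\big[(\boldsymbol\Lambda_v^{-1}+\sigma^{-2}\boldsymbol\Psi_v^\top\boldsymbol\Psi_v)^{-1}\big], \tag{1}
$$
where $\boldsymbol\Lambda_v=\operatorname{Diag}(\rho_{vk})$ and $[\boldsymbol\Psi_v]_{mk}=(T_{i_m}\psi_{vk})(p_m)$. The design enters through the seminorm
$$
\|X\|_{\boldsymbol P}^2=\frac1M\sum_{m=1}^M (T_{i_m}X)(p_m)^2 .
$$

By [3, Theorem 6.2], each $E_v$ has its own single-shell design with $O(K)$ points such that $\|X\|\le C\|X\|_{\boldsymbol P}$ on $E_v$. Its risk is $O(\sigma^2)$. This is the per-voxel benchmark.

### C. Optimal q-Space Sampling for Multiple Voxels

#### 1) A Design for All Priors

The *random design* consists of $M$ independent points. Each lies on shell 1 with probability $1/2$, and otherwise on a uniformly chosen higher shell. Its direction is uniform on $\mathbb S^2$. When $s=1$, all points lie on shell 1.

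**Theorem 1.** *There is a constant $C$, depending only on $b_1,b_s,D_\perp,D_\parallel$, with the following property. Fix any $V$ rank-$K$ priors in $\mathcal H_L$, let $0<\delta<1$, and put $K_*=\min\{J,K+\log V\}$. If*
$$
M\ge C\varepsilon^{-3}K_*^{1-1/s}J^{1/s}\log\frac{2J}{\varepsilon\delta},
$$
*then with probability at least $1-\delta$ the random design satisfies*
$$
\|X\|\le4\|X\|_{\boldsymbol P}\qquad\text{for all } v \text{ and all } X\in E_v. \tag{2}
$$
*On this event, for every voxel and every $\sigma>0$,*
$$
\mathcal R_v(\boldsymbol P)\le\sum_{k=1}^K\Big(\frac1{\rho_{vk}}+\frac{M}{16\sigma^2}\Big)^{-1}\le\frac{16\sigma^2K}{M}. \tag{3}
$$

Inequality (2) says that $\boldsymbol\Psi_v^\top\boldsymbol\Psi_v\succeq(M/16)\boldsymbol I$. The right side is the matrix obtained by spreading $M/16$ measurements perfectly uniformly over shell 1. The comparison thus covers the posterior variance of every linear functional of $X_v$, including the fODF coefficients.

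The proof rests on a dichotomy. If a signal is not much larger on shell 2 than on shell 1, it is nearly of low degree, and shell 1 detects it. Otherwise it is large on all higher shells. Its growth from one shell to the next limits its effective degree, and this forces it to be visible on a sizable part of at least one shell. The idea is a discrete relative of Domar's proof of the log log theorem [13]. We combine it with the small-ball method of [14].

#### 2) A Matching Lower Bound

**Theorem 2.** *Fix the response, the $s$ shells and $A>0$. There are $c>0$ and $L_0$ such that the following holds for all even $L\ge L_0$ and all $1\le K\le J$. There exist $V=J^2$ rank-$K$ priors in $\mathcal H_L$, each with $\sum_k\rho_{vk}=1$, such that every design on these shells with*
$$
M\le c\,K^{1-1/s}J^{1/s}/\log^2J
$$
*satisfies*
$$
\frac1V\sum_{v=1}^V\mathcal R_v(\boldsymbol P)\ge\frac12\qquad\text{for all }\sigma\ge J^{-A}.
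$$

The left side is the multi-voxel objective of [2]. The bound also applies to designs chosen sequentially from the observations, because a Gaussian posterior covariance depends only on the sampled locations.

For $V=J^2$, the two theorems give these worst-case counts, up to logarithms.

| Shells | Samples | Ratio to per-voxel designs |
|---|---|---|
| 1 | $J$ | $J/K$ |
| 2 | $K^{1/2}J^{1/2}$ | $(J/K)^{1/2}$ |
| 3 | $K^{2/3}J^{1/3}$ | $(J/K)^{1/3}$ |
| fixed $s$ | $K^{1-1/s}J^{1/s}$ | $(J/K)^{1/s}$ |

The gain does not come only from a higher b-value. Inserting a shell at $2000$ between shells at $1000$ and $3000$ s/mm² lowers the exponent of $J$ from $1/2$ to $1/3$. With about $\log J$ geometrically spaced shells in a fixed range, Theorem 1 needs only $O(K_*\log^4J)$ samples for fixed $\delta$.

### D. Fiber Recovery Without Historical Data

An *$r$-fiber fODF* is a nonnegative measure supported on at most $r$ antipodal pairs. It has no band limit. Given data $S_m=(R_{b_{i_m}}*f)(p_m)+e_m$, let $\hat f$ minimize the sum of squared residuals over all finite nonnegative measures. A minimizer exists because the kernel is continuous and positive.

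**Theorem 3.** *There is a constant $C$, depending only on $b_1,b_s,D_\perp,D_\parallel$, with the following property. If $r\ge1$, $0<\delta<1$ and*
$$
M\ge C\varepsilon^{-3}r^{1+1/s}\log^2(2r)\log\frac{2r}{\varepsilon\delta},
$$
*then with probability at least $1-\delta$ the random design satisfies*
$$
\|R_{b_1}*(\hat f-f)\|\le8\Big(\frac1M\sum_{m=1}^Me_m^2\Big)^{1/2} \tag{4}
$$
*for all $r$-fiber fODFs $f$, all errors $e_m$ and all minimizers $\hat f$. In particular, noiseless data give $\hat f=f$.*

The fibers may be arbitrarily close and their weights arbitrarily unequal. Up to logarithms, two shells require at most $r^{3/2}$ samples and three require at most $r^{4/3}$. With about $\log(2r)$ geometrically spaced shells in a fixed range, $O(r\log^6(2r))$ samples suffice for fixed $\delta$.

## III. Conclusion and Discussion

Sharing a design on $s$ prescribed shells costs a factor $(J/K)^{1/s}$ in the worst case, up to logarithms. On one shell, low rank alone gives at most a logarithmic saving. The agreement between common and per-voxel designs reported in [2] is therefore not a general consequence of low rank. On several shells, low rank does give a polynomial saving, and the historical data are needed only for reconstruction.

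Several restrictions matter in practice.

- We have not run simulations or scans, and we claim no saving at clinical sizes such as $J=45$. At fixed b-values, the high harmonics of a physical signal are very small, so large $J$ is relevant only at very low noise.
- The response is known, and accuracy is compared with sampling of the lowest shell.
- Theorem 1 assumes exact rank $K$. By (2), an unmodeled residual perturbs the least squares estimate in $\mu_v+E_v$ by at most four times its root mean square over the design, which includes the higher shells.
- The priors in Theorem 2 depend on the prescribed shells. They are not claimed to be anatomical, and they are not constrained to give nonnegative fODFs.

We do not know whether the exponent in Theorem 3 is optimal.

## Supplemental Material

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $b_1,b_s,D_\perp,D_\parallel$ unless stated otherwise. Note that $s\le C/\varepsilon$.

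### S1. Preliminaries

Let $F_l$ be the degree-$l$ component of $F$, and let $\Pi_n$ be the orthogonal projection onto $\mathcal H_n$. The addition theorem gives $\|F_l\|_\infty\le\sqrt{2l+1}\,\|F_l\|$, and $\|Q\|_\infty\le(n+1)\|Q\|$ for $Q\in\mathcal H_n$. On a great circle, such a $Q$ is a trigonometric polynomial of degree at most $n$.

Put $\beta=b(D_\parallel-D_\perp)$. The Legendre polynomial $P_{2k}$ is orthogonal to $t^{2j}$ for $j<k$, and for $j\ge k$,
$$
\int_0^1t^{2j}P_{2k}(t)\,dt=\frac{j!\,\Gamma(j+\frac12)}{2\,(j-k)!\,\Gamma(j+k+\frac32)}.
$$
Expanding the exponential in the Funk–Hecke formula therefore gives
$$
\lambda_{2k}(b)=e^{-bD_\perp}\frac{(-\beta)^k}{2\,k!}\int_0^1e^{-\beta x}x^{k-1/2}(1-x)^k\,dx .
$$
With $\kappa=b_sD_\parallel$, it follows for even $l$ and $i\le j$ that
$$
e^{-\kappa}(b_j/b_i)^{l/2}\le\frac{\lambda_l(b_j)}{\lambda_l(b_i)}\le(b_j/b_i)^{l/2}, \tag{5}
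$$
$$
C^{-l-1}l^{-l/2}\le|\lambda_l(b_i)|\le C^{l+1}l^{-l/2}\qquad(0^0=1). \tag{6}
$$

We use four published results, each with absolute constants.

**(F1) Remez inequality** [15, Theorem 5.1.2]. Suppose a trigonometric polynomial of degree at most $n$ is bounded by 1 in modulus outside a set of length $x\le\pi/2$ in a period. Then it is bounded by $e^{Cnx}$ everywhere.

**(F2) Relative sampling bound** [16]. Suppose a class of sets has Vapnik–Chervonenkis (VC) dimension at most $d$, and $M\ge C\alpha^{-1}(d\log(2/\alpha)+\log(1/\delta))$. With probability at least $1-\delta$, every member of probability at least $\alpha$ contains at least $\alpha M/2$ of $M$ independent samples.

**(F3) Matrix Chernoff bound** [17]. Let $\boldsymbol Y$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, with $\mathbb E\boldsymbol Y\succeq x\boldsymbol I$. Then $\boldsymbol Y\succeq(x/2)\boldsymbol I$ except with probability at most $Ne^{-x/(8R)}$.

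**(F4) Sign patterns** [18], [19]. For $n\ge k$, a list of $n$ polynomials of degree at most $D$ in $k$ real variables takes at most $(CDn/k)^k$ sign vectors.

**Lemma 1.** *If $Q\in\mathcal H_n$, $n\ge1$ and $t>0$, then $\{|Q|\ge e^{-t}\|Q\|_\infty\}$ has measure at least $c\min\{1,t/n\}^2$.*

*Proof.* By (F1), this set meets every great circle through a maximum point of $|Q|$ in length at least $x=c\min\{1,t/n\}$. In polar coordinates about that point, the area weight is $|\sin\vartheta|$. Its integral over any set of length $x$ is at least $cx^2$. ∎

### S2. Proof of Theorem 1

The following statement is also used for Theorem 3.

**Proposition 2.** *Let $\mathcal X$ be a set of signals with $\|X\|=1$. Let $d,\theta\ge1$, $h\ge0$ and $1\le L\le2\sqrt d\,\theta^s$. Assume:*

*(a) $\|T_sX-\Pi_LT_sX\|_\infty\le1/8$ for all $X\in\mathcal X$.*

*(b) For each $i$ there is a class $\mathcal G_i=-\mathcal G_i$ that approximates every $T_iX$, $X\in\mathcal X$, within $h$ in the uniform norm. The sets $\{G\ge t\}$, with $G\in\mathcal G_i$ and $t\in\mathbb R$, have VC dimension at most $d$.*

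*If $M\ge C\varepsilon^{-3}d\theta^2\log(2d\theta/(\varepsilon\delta))$, where $C$ also depends on $h$, then with probability at least $1-\delta$ the random design has $\|X\|_{\boldsymbol P}\ge1/4$ for all $X\in\mathcal X$.*

*Proof.* Put $a=C_0(\sqrt d\,\theta+\log(2/\varepsilon))$ with $C_0$ large. Then $L\le a\theta^{s-1}$.

Suppose that $i<s$ and $\|T_{i+1}X\|\le e^t$ for some $t\ge a$. With $n=4t/\varepsilon$, (5) gives
$$
\|T_iX-\Pi_nT_iX\|_\infty\le e^{\kappa+t}\sum_{l>n}(2l+1)e^{-\varepsilon l}\le C\varepsilon^{-2}e^{-t}\le\tfrac18 . \tag{7}
$$

*Case 1: $s=1$, or $\|T_2X\|\le e^{2a}$.* Put $n=8a/\varepsilon$. By (a) or (7), $X$ is uniformly within $1/8$ of some $Q\in\mathcal H_n$, and $\|Q\|\ge7/8$.

Let $\boldsymbol\phi$ be the vector of orthonormal harmonics in $\mathcal H_n$. The matrices $\mathbf 1\{i_m=1\}\boldsymbol\phi(p_m)\boldsymbol\phi(p_m)^\top$ have mean at least $\boldsymbol I/2$ and norm at most $(n+1)^2\le C\varepsilon^{-3}d\theta^2$. By (F3), with probability at least $1-\delta/2$,
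$$
\frac1M\sum_{m:\,i_m=1}Q(p_m)^2\ge\tfrac14\|Q\|^2\qquad\text{for all }Q\in\mathcal H_n .
$$
Hence $\|X\|_{\boldsymbol P}\ge\frac7{16}-\frac18>\frac14$ for every $X$ in this case.

*Case 2: $s\ge2$ and $\|T_2X\|>e^{2a}$.* For $2\le i\le s$ put $a_i=\log\|T_iX\|$. By (5), $a_i\ge2a-\kappa\ge a$. Put $n_i=4a_{i+1}/\varepsilon$ for $2\le i<s$, and $n_s=L$. By (7) and (a), $T_iX$ is uniformly within $1/8$ of $\Pi_{n_i}T_iX$. The following product telescopes:
$$
\prod_{i=2}^s\frac{a_i}{n_i}=\Big(\frac\varepsilon4\Big)^{s-2}\frac{a_2}{L}\ge\Big(\frac{\varepsilon}{4\theta}\Big)^{s-1}.
$$
Thus $a_i/n_i\ge\varepsilon/(4\theta)$ for some $i$.

For this $i$, the polynomial $Q=\Pi_{n_i}T_iX$ has $\|Q\|_\infty\ge e^{a_i}/2$. Lemma 1 with $t=a_i/4$ shows that $|Q|\ge e^{3a/4}/2$ on a set of measure at least $c\varepsilon^2/\theta^2$. Let $G\in\mathcal G_i$ approximate $T_iX$. For $C_0$ large, $|G|\ge e^{a/2}+h$ on that set.

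Since $s\le C/\varepsilon$, one of the two sets $\{\pm G\ge e^{a/2}+h\}$, placed on shell $i$, has sampling probability at least $\alpha=c\varepsilon^3/\theta^2$. On it, $|T_iX|\ge e^{a/2}$. Apply (F2) to each shell with failure probability $\delta/(2s)$. With probability at least $1-\delta/2$, all such sets contain at least $\alpha M/2$ design points. Then $\|X\|_{\boldsymbol P}^2\ge\alpha e^a/2\ge1$, again because $C_0$ is large. ∎

To prove Theorem 1, let $\mathcal X$ be the set of unit vectors in $\bigcup_vE_v$. Take $h=0$ and $\mathcal G_i=\bigcup_vT_iE_v$. Condition (a) is immediate; if $L=0$, use $L=1$ in the proposition.

Superlevel sets of functions in a $K$-dimensional space have VC dimension at most $K+1$. By Sauer's lemma, a union of $V$ such classes has VC dimension at most $C(K+\log V)$. Here it is also at most $J+1$. We may therefore take $d=CK_*$ and $\theta=(J/K_*)^{1/(2s)}$, since $L\le\sqrt{2J}\le2\sqrt d\,\theta^s$. Proposition 2 gives (2), and (3) follows from (1). ∎

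### S3. Proof of Theorem 2

In this section, constants may depend on all the shells and on $A$, and $L$ is large. We construct signals that are negligible outside one small pair of caps on every shell. The construction proceeds outward. At each new shell it adds a correction that is almost invisible on the earlier shells.

Define
$$
|Y|_\pm^2=\sum_l e^{\pm2\varepsilon l}\|Y_l\|^2 .
$$

**Lemma 3.** *There is $\gamma=c/\log L$ such that, whenever $\omega\in\mathcal H_L$, $\|\omega\|_\infty=1$ and $|Y|_+<\infty$,*
$$
\|Y\|_\infty\le C|Y|_+^{1-\gamma}\|\omega Y\|^\gamma. \tag{8}
$$
*In particular, for $Q\in\mathcal H_n$ with $n\ge2$,*
$$
\|Q\|_\infty\le L^{Cn}\|\omega Q\|. \tag{9}
$$

*Proof.* Normalize $|Y|_+=1$. Parametrize a great circle by arc length $z$. Since $|Y_l(z)|\le e^{l|\operatorname{Im}z|}\|Y_l\|_\infty$, the function $Y$ extends holomorphically to $|\operatorname{Im}z|\le\varepsilon/2$ and is bounded there by $C$. In particular, it is $C$-Lipschitz on the sphere.

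By Bernstein's inequality, $|\omega|\ge1/2$ on a cap of radius $\varrho=1/(2L)$. Let $t\le C$ be the maximum of $|Y|$ on this cap. Then $|Y|\ge t/2$ on a part of the cap of measure at least $ct^2/L^2$. Hence $t^2\le CL\|\omega Y\|$.

Take any great circle with $z=0$ at the center of the cap. The two-constants theorem in the disc $|z|<3\varrho$, slit along $[-\varrho,\varrho]$, gives $|Y|\le Ct^c$ for $|z|\le2\varrho$. Hadamard's three circles theorem with radii $2\varrho,\varepsilon/4,\varepsilon/2$ then gives $|Y|\le Ct^{c/\log L}$ for $|z|\le\varepsilon/4$.

Apply the same theorem with radii $\varepsilon/8,\varepsilon/4,\varepsilon/2$, moving the center along the real axis by $\varepsilon/8$ each time. A bounded number of steps covers the great circle. We obtain $\|Y\|_\infty\le Ct^{2\gamma}$ with $\gamma=c/\log L$. Since $L^\gamma\le C$, this proves (8).

For (9), insert $|Q|_+\le e^n\|Q\|_\infty$ into (8) and rearrange. ∎

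The next lemma uses the standard duality between propagation of smallness and quantitative Runge approximation; see, for example, [20].

**Lemma 4.** *Let $k\le L$, $\omega\in\mathcal H_k$, $\|\omega\|_\infty=1$ and $0<\tau<1$. There is a linear map taking each $G\in\mathbb L^2$ to some $U\in\mathcal H_{2k}$ with*
$$
\|U\|\le C\|G\|/\tau,\qquad |G-\omega U|_-\le C\big(\tau^\gamma+e^{-\varepsilon k}/\tau\big)\|G\| .
$$

*Proof.* Let $\mathcal D$ multiply degree $l$ by $e^{-\varepsilon l}$, and let $\mathcal BF=\mathcal D(\omega F)$. Put
$$
y=(\mathcal B\mathcal B^*+\tau^2)^{-1}\mathcal DG,\qquad Y=\mathcal Dy,\qquad U_0=\mathcal B^*y=\omega Y .
$$
Define $\Theta\ge0$ by
$$
\Theta^2=\langle G,Y\rangle=\|U_0\|^2+\tau^2\|y\|^2.
$$
Then $\|\omega Y\|\le\Theta$ and $|Y|_+\le\Theta/\tau$. By (8), $\Theta^2\le C\|G\|\Theta\tau^{\gamma-1}$. Consequently,
$$
\|U_0\|\le C\|G\|/\tau,\qquad |G-\omega U_0|_-=\tau^2\|y\|\le C\tau^\gamma\|G\| .
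$$
Set $U=\Pi_{2k}U_0$. The function $\omega(U_0-U)$ is orthogonal to $\mathcal H_k$, so $|\omega(U_0-U)|_-\le e^{-\varepsilon k}\|U_0\|$. ∎

Put $\eta=J^{-A-6}$. Fix $p_0\in\mathbb S^2$ and $0<w\le1/3$, and let $\Omega=\{p:|p^\top p_0|\ge\cos w\}$.

**Lemma 5.** *There is $C_1$ such that the following holds if $\sqrt K(C_1\log L/w)^s\le L$. For every set $Z$ of at most $K$ directions, there is a $K$-dimensional space $E\subset\mathcal H_L$ with*
$$
|(T_iX)(p)|\le\eta\|X\|\qquad(X\in E,\ 1\le i\le s,\ p\in Z\cup\Omega^c).
$$

*Proof.* Let $n_0$ be the least even integer with $\dim\mathcal H_{n_0}\ge2K$, so $2\le n_0\le C\sqrt K$. Choose a $K$-dimensional space $\mathcal Q\subset\mathcal H_{n_0}$ whose members vanish on $Z$.

For even $m\le L$, let $\mathrm{Ch}_m$ be the Chebyshev polynomial and put
$$
g_m(p)=\frac{\mathrm{Ch}_m(p^\top p_0/\cos w)}{\mathrm{Ch}_m(1/\cos w)} .
$$
Then $\|g_m\|_\infty=1$. Since $\operatorname{arcosh}(1/\cos w)\ge w$, we have $|g_m|\le2e^{-mw}$ on $\Omega^c$. By (9),
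$$
\sup_{Z\cup\Omega^c}|g_mQ|\le2L^{Cn_0}e^{-mw}\|g_mQ\|\qquad(Q\in\mathcal Q). \tag{10}
$$

Put $\eta'=\eta/J$. Choose an even $m$, of size a large constant times $n_0\log L/w$, so that the factor in (10) is at most $\eta'$. Let $n_1=n_0+m$, and let $X^{(1)}\in g_m\mathcal Q$ have norm one. We construct $X^{(i)}\in\mathcal H_{n_i}$ by linear maps of $X^{(1)}$, so that
$$
\sup_{Z\cup\Omega^c}|T_iX^{(i)}|\le\eta',\qquad
\|T_j(X^{(i+1)}-X^{(i)})\|_\infty\le\eta'\quad(j\le i<s). \tag{11}
$$
The degrees will satisfy $\log L\le n_i\le n_{i+1}\le Cn_i\log L/w$. By hypothesis, they all stay at most $L$ if $C_1$ is large.

Suppose $X^{(i)}$ has been constructed, with $i<s$. By (11) with $j=1$, $\|X^{(i)}\|\le2$. Hence $G=T_{i+1}X^{(i)}$ satisfies $\|G\|\le e^{Cn_i}$, by (5). Fix a nonzero $Q_0\in\mathcal Q$ and apply Lemma 4 with
$$
\tau=L^{-C_2n_i},\qquad m'=2\lceil C_3n_i\log L/w\rceil,\qquad \omega=\frac{g_{m'}Q_0}{\|g_{m'}Q_0\|_\infty},\qquad k=n_0+m'.
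$$
We have $\tau^\gamma=e^{-cC_2n_i}$ and $n_i\ge\log L$. Choosing first $C_2$ and then $C_3$ large, we get
$$
|G-\omega U|_-\le\frac{e^{-\kappa}\eta'}{L+1},
$$
and, by (10),
$$
\sup_{Z\cup\Omega^c}|\omega U|\le2L^{Cn_0}e^{-m'w}\cdot C(L+1)e^{Cn_i}/\tau\le\eta' .
$$
Set $X^{(i+1)}=T_{i+1}^{-1}(\omega U)$ and $n_{i+1}=3k$. For $j\le i$, the multipliers of $T_jT_{i+1}^{-1}$ are at most $e^{\kappa-\varepsilon l}$. The last two displays therefore give (11) at the next step.

Finally, $\|X^{(s)}\|\ge1-s\eta'\ge1/2$, and $|T_iX^{(s)}|\le s\eta'\le\eta/2$ on $Z\cup\Omega^c$ for all $i$. The linear map $X^{(1)}\mapsto X^{(s)}$ is thus injective, and its range is the required space. ∎

The space in Lemma 5 depends on $Z$. The priors must not depend on the design, so we now randomize.

*Step 1: reduction.* Adding samples or lowering $\sigma$ reduces the risk. We may therefore assume $\sigma=J^{-A}$ and $M=\lfloor cK^{1-1/s}J^{1/s}/\log^2J\rfloor\le J$.

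Give a $K$-dimensional space $W\subset\mathcal H_L$ the centered prior whose eigenvalues all equal $1/K$. If $\chi_1,\dots,\chi_K$ are the eigenvalues of $\boldsymbol\Psi^\top\boldsymbol\Psi$, its risk is
$$
\mathcal R(W,\boldsymbol P)=\sum_{k=1}^K(K+\sigma^{-2}\chi_k)^{-1}\in[0,1]. \tag{12}
$$
If $M\le K/10$, at least $0.9K$ of the $\chi_k$ vanish, and the theorem follows. Otherwise put $w=\frac1{10}\sqrt{K/M}<1/3$. For $c$ small,
$$
\sqrt K(C_1\log L/w)^s\le(10C_1\sqrt c)^s\sqrt J\le L,
$$
so Lemma 5 applies.

*Step 2: a random prior.* On $\mathcal H_L$ define the norm
$$
|X|_*=\max\Big\{\|X\|,\ \eta^{-1}\max_i\sup_{\Omega^c}|T_iX|\Big\}.
$$
By John's ellipsoid theorem, there is a Euclidean norm $|\cdot|_e$ with $|X|_*\le|X|_e\le\sqrt J|X|_*$. Let $W_0$ be a uniformly random $K$-dimensional subspace for this Euclidean structure. Let $W$ be its image under an independent uniform rotation of the sphere. The law of $W$ does not depend on the design. We claim that
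$$
\mathbb E\,\mathcal R(W,\boldsymbol P)\ge0.8\qquad\text{for every design }\boldsymbol P\text{ of size }M. \tag{13}
$$

Each $T_i$ commutes with rotations, so we may rotate $\boldsymbol P$ instead of $W_0$. The set $\Omega$ has measure at most $w^2/2$, so the expected number of design points with direction in $\Omega$ is at most $K/200$. With probability at least $0.95$, this number is at most $K/10$. Condition on such a rotation.

Let $Z$ be the set of these directions, and take $E$ from Lemma 5. Let $\pi$ be the $|\cdot|_e$-orthogonal projection onto $E$, and put
$$
\mathcal W=\{X\in\mathcal H_L:\ (T_{i_m}(X-\pi X))(p_m)=0\text{ whenever }p_m\in\Omega\}.
$$
This space contains $E$ and has codimension $k_0\le K/10$. Every $X\in\mathcal W$ satisfies
$$
|(T_{i_m}X)(p_m)|\le\eta|X|_e\qquad(1\le m\le M). \tag{14}
$$
For $p_m\in\Omega$, this follows from Lemma 5 applied to $\pi X$. For the other points, it follows from the definition of $|\cdot|_*$.

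By orthogonal invariance, $W_0\cap\mathcal W$ is a uniformly random subspace of $\mathcal W$ of dimension $K-k_0$. Represent it as the range of a standard Gaussian matrix $\boldsymbol G$ with $K-k_0$ columns, using a $|\cdot|_e$-orthonormal basis of $\mathcal W$ that diagonalizes $\|\cdot\|^2$. On $E$ we have $\|X\|^2=|X|_*^2\ge|X|_e^2/J$. By the min–max principle, at least $K$ diagonal entries are at least $1/J$. Let $\boldsymbol G_1$ consist of $K$ corresponding rows.

Each column of $\boldsymbol G_1$ lies within $\sqrt KJ^{-2}$ of the span of the others with probability at most $\sqrt KJ^{-2}$. Hence the least singular value of $\boldsymbol G_1$ is at least $J^{-2}$, except with probability at most $J^{-1/2}$. Markov's inequality for the squared Frobenius norm gives $\|\boldsymbol G\|\le J^2$, except with probability at most $J^{-2}$. So, with probability at least $0.99$,
$$
|X|_e\le J^{9/2}\|X\|\qquad(X\in W_0\cap\mathcal W).
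$$

Together with (14), this shows that at least $0.9K$ of the $\chi_k$ are at most $M\eta^2J^9\le\sigma^2J^{-2}$. By (12), the risk is then at least $0.89$. Since $0.95\cdot0.99\cdot0.89>0.8$, we have proved (13).

*Step 3: a finite population.* Draw $V=J^2$ independent copies of $W$. By (5) and Bernstein's inequality, the entries of $\boldsymbol\Psi$ and their Lipschitz constants are at most $e^{CL}$. Hence $\mathcal R(W,\boldsymbol P)$ is $e^{CL}$-Lipschitz in the directions, uniformly in $W$. There is thus a net of at most $e^{CLM}$ designs, including shell labels, that approximates all risks within $0.1$.

By (13) and Hoeffding's inequality, the average risk of a given net design falls below $0.6$ with probability at most $e^{-0.08J^2}$. Since $LM\le2J^{3/2}$, a union bound gives a population whose average risk is at least $0.6$ on the whole net. Its average risk is at least $1/2$ for every design. ∎

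### S4. Proof of Theorem 3

Let $\mathcal X$ consist of the signals $X=R_{b_1}*\nu$ with $\|X\|=1$ and $\nu=f'-f$. Here $f'$ is any finite nonnegative measure, and $f$ is supported on $\{\pm u_1,\dots,\pm u_r\}$ for some unit vectors $u_t$. We verify the hypotheses of Proposition 2.

For even $n\ge2$, put
$$
|\nu|_n=\sup_{Q\in\mathcal H_n,\ \|Q\|\le1}\Big|\int Q\,d\nu\Big|,\qquad \boldsymbol m_n=\int u^{\otimes n}d\nu(u)\in\operatorname{Sym}^n(\mathbb R^3).
$$
Tensors carry the Hilbert–Schmidt norm. By (6),
$$
|\nu|_n\le C^nn^{n/2},\qquad \|(T_iX)_n\|_\infty\le C^nn^{-n/2}|\nu|_n . \tag{15}
$$
By polarization, every $Q\in\mathcal H_n$ can be written as
$$
Q(u)=\langle\boldsymbol t_Q,u^{\otimes n}\rangle,\qquad \boldsymbol t_Q\in\operatorname{Sym}^n(\mathbb R^3),\quad\|\boldsymbol t_Q\|\le C^n\|Q\|. \tag{16}
$$

Nonnegativity enters as follows. Suppose $Q\in\mathcal H_n$ vanishes at the fibers, and a continuous vector-valued function $\varphi$ has pointwise norm at most $Q$. Then
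$$
\Big\|\int\varphi\,d\nu\Big\|\le\int Q\,df'=\int Q\,d\nu\le\|Q\|_\infty|\nu|_n . \tag{17}
$$

*Step 1: an effective band limit.* For $j=1,2,3$, let $q_j(x)=\prod_{t=1}^r(x^2-u_{tj}^2)^2$, where $u_{tj}$ is the $j$th coordinate of $u_t$. Then $0\le q_j\le1$ on $[-1,1]$.

Divide $x^k$ by $q_j$. The quotient is the divided difference of $x^k$ at $x$ and the $4r$ roots of $q_j$. On $[-1,1]$ it is therefore bounded by $\binom{k}{4r}\le2^k$. The remainder has degree below $4r$, has the parity of $k$, and is bounded by $3^k$.

In a monomial $x_1^{k_1}x_2^{k_2}x_3^{k_3}$ of even degree $l$, replace each factor by its remainder. On the sphere, the result lies in $\mathcal H_{12r}$ and is bounded by $3^l$. The error is at most $3^l\sum_jq_j(x_j)$. By (17), every entry of $\boldsymbol m_l$ is at most $4\cdot3^l|\nu|_{12r}$ in modulus.

Now (15) and (16) give $|\nu|_l\le C^l(Cr)^{6r}$. For $L=C_4r$ with $C_4$ large, and for all $i$,
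$$
\sum_{l>L}\|(T_iX)_l\|_\infty\le(Cr)^{6r}\sum_{l>L}(C/l)^{l/2}\le\tfrac18 . \tag{18}
$$
This proves (a).

*Step 2: approximating a moment tensor with $O(r)$ parameters.* Let $n=4k$ and $N=\dim\operatorname{Sym}^n(\mathbb R^3)$. Let $\Xi$ be the orthogonal projection of $(\mathbb R^3)^{\otimes k}$ onto the span of $u_1^{\otimes k},\dots,u_r^{\otimes k}$. Let $B$ be the compression to $\operatorname{Sym}^n$ of
$$
(I-\Xi)\otimes(I-\Xi)\otimes I,
$$
where the last factor acts on $2k$ tensor slots. Then $0\preceq B\preceq I$. Apply (17) with $Q(u)=\|(I-\Xi)u^{\otimes k}\|^2\in\mathcal H_{n/2}$ to obtain
$$
\|B\boldsymbol m_n\|\le|\nu|_{n/2}\le C^nn^{n/4}. \tag{19}
$$

Consider the partial trace, over $n-k$ slots, of the projection onto $\operatorname{Sym}^n$. After complexification, it is supported on $\operatorname{Sym}^k$ and commutes with $U(3)$. By Schur's lemma, it equals $N/\dim\operatorname{Sym}^k$ times the identity there, and this ratio is at most 16. Since $I-(I-\Xi)\otimes(I-\Xi)\preceq\Xi\otimes I+I\otimes\Xi$, we obtain $\operatorname{trace}(I-B)\le32r$. Thus $B$ has at most $64r$ eigenvalues below $1/2$.

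Fix orthonormal coordinates on $\operatorname{Sym}^n$. Let the columns of $\boldsymbol W$ be orthonormal eigenvectors for these small eigenvalues. Choose a set $\mathcal I$ of rows giving a square submatrix $\boldsymbol W_{\mathcal I}$ of largest absolute determinant; if there are no small eigenvalues, take $\mathcal I$ empty. By Cramer's rule, the entries of $\boldsymbol W\boldsymbol W_{\mathcal I}^{-1}$ have modulus at most one. Hence $\|\boldsymbol W_{\mathcal I}^{-1}\|\le N$.

Let $\Delta$ be the coordinate projection onto $\mathcal I$. Write any $x\in\operatorname{Sym}^n$ as $\boldsymbol Wy+z$, with $z$ orthogonal to the columns of $\boldsymbol W$. Then
$$
\|z\|^2\le2\langle Bx,x\rangle,\qquad \|y\|\le N(\|\Delta x\|+\|z\|).
$$
It follows that $B+\Delta\succeq I/(6N^2)$. Define $\tilde{\boldsymbol m}_n=(B+\Delta)^{-1}\Delta\boldsymbol m_n$. By (19),
$$
\|\boldsymbol m_n-\tilde{\boldsymbol m}_n\|=\|(B+\Delta)^{-1}B\boldsymbol m_n\|\le C^nn^{n/4}. \tag{20}
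$$

*Step 3: approximating the signal.* Put $n_0=12$ and $n_{j+1}=4\lfloor n_j/3\rfloor$, stopping when $n_j\ge L$. This gives $O(\log(2r))$ increasing degrees, all $O(r)$, with $n_{j-1}\ge3n_j/4$.

The part of $T_iX$ with degrees in $(n_{j-1},n_j]$ equals $\Phi_{ij}\boldsymbol m_{n_j}$, for a linear map $\Phi_{ij}$ that does not depend on $\nu$. By (6) and (16), its norm into $\mathbb L^\infty$ is at most $C^{n_j}n_j^{-3n_j/8}$. Set
$$
G=\sum_{j\ge1}\Phi_{ij}\tilde{\boldsymbol m}_{n_j}.
$$
The degrees at most 12 contribute at most $C$ to $\|T_iX\|_\infty$, by (5). Hence (18) and (20) give
$$
\|T_iX-G\|_\infty\le C+\tfrac18+\sum_{n\ge1}C^nn^{-n/8}=:h .
$$
The constant $h$ does not depend on $r$ or $\nu$.

*Step 4: the VC dimension.* For each $j$, fix the set $\mathcal I$ and a subset of the fibers whose tensor powers form a basis for the range of $\Xi$. There are at most $\exp(Cr\log^2(2r))$ such choices in total.

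Given these choices, multiply $B+\Delta$ by the square of the Gram determinant of that basis. The result is a matrix of polynomials of degree $O(r^2)$ in the fiber coordinates. Its adjugate has degree $O(r^4)$, and $(B+\Delta)^{-1}$ is a scalar multiple of this adjugate. Absorb the scalar into the at most $64r$ entries of $\Delta\boldsymbol m_{n_j}$, and regard these entries as free parameters.

For fixed $p$, the quantity $G(p)-t$ is now a polynomial of degree $O(r^4)$ in $O(r\log(2r))$ real parameters, including $t$. Let $\mathcal G_i$ contain the functions obtained from all discrete choices and all parameter values. It is closed under negation. By (F4), the number of traces of its superlevel sets on $n$ points is at most
$$
\exp(Cr\log^2(2r))\,(Cr^4n)^{Cr\log(2r)}.
$$
This is less than $2^n$ when $n$ exceeds a large constant times $r\log^2(2r)$. Thus (b) holds with $d=Cr\log^2(2r)$.

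Take $\theta=r^{1/(2s)}$, and enlarge the constant in $d$ so that $L\le2\sqrt d\,\theta^s$. By Proposition 2 and homogeneity, with probability at least $1-\delta$,
$$
\|R_{b_1}*(f'-f)\|\le4\|R_{b_1}*(f'-f)\|_{\boldsymbol P}
$$
for all $r$-fiber $f$ and all nonnegative $f'$. Since $\hat f$ fits the data at least as well as $f$, the seminorm on the right with $f'=\hat f$ is at most $2(M^{-1}\sum_me_m^2)^{1/2}$. This proves (4). For noiseless data $\hat f=f$, because no $\lambda_l(b_1)$ with even $l$ vanishes. ∎
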